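# The Lambert W Law for the Dominating Subset with Minimal Weight in a Random Exponential Matrix, and Where It Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dominating Subset with Minimal Weight Problem for a $p\times n$ matrix with independent entries, as $n\to\infty$ and $p/n\to\alpha\in(0,\infty)$. For standard exponential entries the optimal weight converges in probability to a constant $c(\alpha)$. This constant equals the Lambert function $W(\alpha)$ if $\alpha\le e^{1/3}/3$, and it is strictly larger otherwise. For $\alpha<e^{1/3}/3$, a randomized algorithm attains the limit in expectation, up to any fixed error, in expected time linear in the size of the matrix. For entries uniform on $[0,1]$ the limit is $\min\{1,c(\alpha)\}$. In that case a single column is asymptotically optimal exactly when $\alpha\ge\alpha_1$, where $1.78<\alpha_1<e$.

**Mathematics Subject Classification (2020):** 90C27; 60C05; 68Q87

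**Key words:** Assignment Problem, Cutting Angle Method, Dominating Subset with Minimal Weight, Lambert Function, Pollaczek–Khinchine Formula, Replica Symmetry Breaking

## 1. Introduction

Nuriyev [14] reduced the subproblem of the Cutting Angle Method to the Dominating Subset with Minimal Weight (DSMW) Problem. This is an assignment problem in which a column may take any number of rows and pays only for its largest assigned entry. He proposed a heuristic and tested it on random matrices. Those experiments suggest a question: what is the optimal weight of a large random matrix?

Let $W(\alpha)$ be the positive solution of $We^W=\alpha$, and put $\alpha_0=e^{1/3}/3=0.4652\ldots$, so that $W(\alpha_0)=1/3$. For $p\sim\alpha n$ rows, $n$ columns and independent standard exponential entries, we prove that the optimal weight has a limit $c(\alpha)$, and that

$$c(\alpha)=W(\alpha)\ \text{ if }\alpha\le\alpha_0,\qquad W(\alpha)<c(\alpha)\le\ln(\alpha+2\alpha_0)\ \text{ if }\alpha>\alpha_0. \tag{1}$$

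In particular $c$ is not analytic at $\alpha_0$. We do not determine its value above $\alpha_0$. For uniform entries there is a second transition, after which one column is asymptotically as good as the whole matrix.

The closest earlier results are Aldous's limit $\pi^2/6$ for the ordinary assignment problem [1], and the limit $W(1)^2+2W(1)$ of Hessler and Wästlund for bipartite edge cover [9]. In both problems every assigned entry is paid for. Gamarnik, Nowicki and Swirszcz [7] found the limit for exponentially weighted independent sets in random graphs of mean degree at most $2e$, where their uniqueness condition holds. Statement (1) gives a formula of this kind and also proves that it fails past the threshold.

The DSMW optimum of an exponential matrix has appeared under two other names. It is the coordinate sum of the trailing point of the Pareto record frontier, which Fill, Naiman and Sun [5] located for fixed $n$ and $p\to\infty$. It is also minus the logarithm of the volume of the largest empty anchored box among $p$ uniform points in $[0,1]^n$. Hinrichs et al. [10, proof of Lemma 2.7] bound the expectation of that volume below by $e^{-p/n}$. We know of no earlier limit theorem for these quantities with $p$ proportional to $n$.

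Several of our methods are borrowed. Interpolation was introduced by Guerra and Toninelli [8] and developed for sparse models in [4, 6, 15]. Proving a strict inequality by perturbing an interpolation bound is Toninelli's idea for the Sherrington–Kirkpatrick model [16]. Our upper bound uses local weak convergence and the bivariate method of [1, 2], together with min-sum message passing, which was applied to edge cover in [11]. The feature particular to DSMW is that one column behaves like an M/G/1 queue. The first derivative of the Pollaczek–Khinchine formula then gives the value $W(\alpha)$, and its second derivative gives the threshold $\alpha_0$.

Section 2 formulates the problem, and Section 3 shows that the limit exists. Section 4 solves a one-column problem. Section 5 contains the lower bounds, Section 6 the algorithm and the matching upper bound, and Section 7 the case of uniform entries.

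## 2. Formulation of the Problem

Let $(u_i^j)$ be a nonnegative matrix with rows $j=1,\dots,p$ and columns $i=1,\dots,n$. A vector $t\in[0,\infty)^n$ *covers* row $j$ if $u_i^j\le t_i$ for some $i$. It is *feasible* if it covers every row. Taking $t_i$ to be the element chosen in column $i$, or $0$ if none is chosen, we write the problem of [14] as follows.

**DSMW Problem.** Find $U^*=\min\{t_1+\dots+t_n:\ t\text{ feasible}\}$.

Unless otherwise stated, the entries are independent exponential variables of mean 1. We write $c_n(\alpha)$ for $EU^*$ when the number of rows is Poisson with mean $\alpha n$. We often use the *scaled entries* $v_i^j=nu_i^j$.

We need two standard facts about Poisson processes [12]. Let $D_\omega F$ denote the change in a functional $F$ when a point $\omega$ is added. Suppose the intensity $\lambda\nu$ is finite, and the mean of $|F|$ given $k$ points is $O(k+1)$. Then termwise differentiation gives

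$$\frac{d}{d\lambda}EF=\int E\,D_\omega F\,\nu(d\omega). \tag{2}$$

The second fact is *Mecke's formula*. Consider a sum, over points or over ordered pairs of distinct points, of a nonnegative function of those points and the remaining configuration. Its mean is obtained by integrating the points against the intensity, with the remaining configuration distributed as the whole process.

## 3. Existence of the Limit

Let $H:[0,\infty)^n\to\mathbb R\cup\{+\infty\}$ have compact sublevel sets and a finite minimum $Z$. Infeasible vectors are given the value $+\infty$. For $x\ge0$ put

$$T_i(x)=\max\{t_i:H(t)\le Z+x\},\qquad A(x)=\frac1n\sum_iT_i(x).$$

To add a *bonus* $(v,z)$ to column $i$ means to subtract $z\mathbf 1[t_i\ge v]$ from $H$. We call $v>0$ its position and $z\ge0$ its size.

**LEMMA 1.** (a) *Requiring a further row $(v_i)$ to be covered raises $Z$ by an amount $\Delta\ge0$, where $\Delta>x$ if and only if $v_i>T_i(x)$ for all $i$. For a scaled exponential row, $P(\Delta>x)=e^{-A(x)}$.*

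(b) *A bonus $(v,z)$ in column $i$ changes $Z$ by $-z+\min(z,\xi)$, where $\xi\ge0$, and $\xi>x$ if and only if $v>T_i(x)$.*

*Proof.* Put $\xi_i(v)=\min\{H(t):t_i\ge v\}-Z$. Then $\xi_i(v)\le x$ is equivalent to $v\le T_i(x)$. In (a), $\Delta=\min_i\xi_i(v_i)$. In (b), the new minimum is $\min\{Z,Z+\xi_i(v)-z\}$. □

**THEOREM 1.** *The functions $c_n$ converge locally uniformly on $[0,\infty)$ to a nondecreasing, 1-Lipschitz function $c$, and*

$$c'\le e^{-c}\quad\text{almost everywhere.} \tag{3}$$

*For fixed $a,\varepsilon>0$, uniformly in $p\le an$, we have $EU^*-c(p/n)\to0$ and, for large $n$,*

$$P\big(|U^*-c(p/n)|>\varepsilon\big)\le e^{-n^{1/5}}. \tag{4}$$

*Proof.* Use scaled entries, and let $H(t)=\sum t_i$ on feasible vectors. Raising one coordinate of an optimal vector by $x$ shows that $A(x)\ge U^*+x$. By (2) and Lemma 1,

$$0\le c_n'(\alpha)=E\int_0^\infty e^{-A(x)}dx\le Ee^{-U^*}\le1. \tag{5}$$

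Split the columns into blocks of sizes $n_1$ and $n_2$. For $s\in[0,1]$, take a Poisson number of ordinary rows with mean $s\alpha n$. For $m=1,2$, add a Poisson number, with mean $(1-s)\alpha n_m$, of rows whose entries are exponential of mean $n_m$ in block $m$ and infinite elsewhere. Let $A_m(x)$ be the average of $T_i(x)$ over block $m$. By convexity,

$$\frac d{ds}EZ=\alpha E\int_0^\infty\big(ne^{-A}-n_1e^{-A_1}-n_2e^{-A_2}\big)dx\le0 .$$

Hence $nc_n\le n_1c_{n_1}+n_2c_{n_2}$, and $c_n$ converges by subadditivity. By (5), the convergence is locally uniform and the limit is nondecreasing and 1-Lipschitz.

An extra row costs at most its minimum, which has mean $1/n$. So for a fixed number $p$ of rows, $|EU^*-c_n(p/n)|\le\sqrt p/n$.

Let $\widetilde U$ be the optimum when any row may be left uncovered at the price $n^{-3/4}$. Then

$$0\le U^*-\widetilde U\le\sum_j\big(\min_iu_i^j-n^{-3/4}\big)^+ .$$

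The right side has mean $o(1)$, and it vanishes outside an event of probability at most $pe^{-n^{1/4}}$. Changing one row changes $\widetilde U$ by at most $n^{-3/4}$. The bounded differences inequality [13] therefore gives $P(|\widetilde U-E\widetilde U|>\varepsilon/2)\le2e^{-\varepsilon^2\sqrt n/(2a)}$. This proves (4).

It follows that $Ee^{-U^*}\to e^{-c(\alpha)}$ in (5). Integrating (5) and passing to the limit gives (3). □

## 4. The One-Column Problem

Consider one column with no rows and a locally finite family of bonuses $(v,z)$. Put

$$X(t)=\sum_{(v,z):\,v\le t}z-t,$$

and assume that $X(t)\to-\infty$. Define

$$M=\max_{t\ge0} X(t),\qquad \xi(v)=M-\max_{t\ge v}X(t),$$

$$T(x)=\max\{t:X(t)\ge M-x\},\qquad \tau(x)=\max\{t:X(t)\ge-x\}.$$

Then $0\le\xi(v)\le v$ and $T(x)\le\tau(x)$. The function $T$ is nondecreasing and right-continuous. As in Lemma 1,

$$\xi(v)\le x\iff v\le T(x),\qquad D_{v,z}M=\int_0^z\mathbf 1[v\le T(x)]\,dx. \tag{6}$$

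Since $\xi(v)=(\sup_{t<v}X-\max_{t\ge v}X)^+$, adding or enlarging a bonus cannot increase $\xi(v)$. Hence it cannot decrease $T(x)$.

Now let the bonuses form a Poisson process of intensity $dv\,\Pi(dz)$, and put $m_k=\int z^k\,\Pi(dz)$. Call $\Pi$ *admissible* if it is finite, has a finite exponential moment, and satisfies $m_1<1$. In that case $Ee^{\theta X(1)}<1$ for small $\theta>0$. The maximal inequality for the supermartingale $e^{\theta X(t)}$ then shows that $M$ and $\tau(x)$ have exponential tails. The variable $M$ has the law of the stationary workload of an M/G/1 queue, and the Pollaczek–Khinchine formula [3, Chapter VIII] states that

$$EM=\frac{m_2}{2(1-m_1)}. \tag{7}$$

**LEMMA 2.** *For admissible $\Pi$ and all $x,z\ge0$,*

$$ET(x)=\frac{x}{1-m_1}+\frac{m_2}{2(1-m_1)^2}, \tag{8}$$

$$\int_0^\infty E\,D_{v,z}T(x)\,dv=\int_0^z\kappa(x,z')\,dz',\qquad \kappa(x,z)=\frac{x+z}{(1-m_1)^2}+\frac{m_2}{(1-m_1)^3}. \tag{9}$$

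*Proof.* Let $F$ be $M$ or $T(x)$. Choose $\lambda_0>0$ so that $\Pi+\lambda_0\delta_z$ is admissible. Couple the processes for $\Pi+\lambda\delta_z$, $0\le\lambda\le\lambda_0$, so that they increase with $\lambda$. Let $\bar\tau$ be $\tau(x+z)$ for the largest one.

For any subconfiguration, with or without one extra bonus of size $z$, the value of $F$ depends only on the bonuses in $[0,\bar\tau]$. Moreover $0\le D_{v,z}F\le(z+\bar\tau)\mathbf 1[v\le\bar\tau]$. Delete the bonuses beyond a position $K$, apply (2), and integrate in $\lambda$. Letting $K\to\infty$ and then $\lambda\to0$, dominated convergence gives

$$\frac d{d\lambda}\Big|_{0+}E_{\Pi+\lambda\delta_z}F=\int_0^\infty E_\Pi D_{v,z}F\,dv .$$

For $F=M$, by (6) and (7), this says that

$$\frac{z^2}{2(1-m_1)}+\frac{m_2z}{2(1-m_1)^2}=\int_0^zET(x)\,dx .$$

Right-continuity gives (8). Taking $F=T(x)$ and differentiating (8) gives (9). □

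For the rest of the paper we put, for $x\ge0$,

$$w=W(\alpha),\qquad b=1+w,\qquad B(x)=w+bx,\qquad G(x)=e^{-B(x)} .$$

A nonnegative variable $\eta$ *has tail $G$* if $P(\eta>x)=G(x)$. Such a variable has an atom at zero. The *standard column* has bonuses at rate $\alpha$, with independent sizes of tail $G$. Since $\alpha G(x)=we^{-bx}$, it has $m_1=w/b<1$ and $m_2=2w/b^2$. Thus, for the standard column,

$$EM=\frac wb,\qquad ET(x)=B(x),\qquad \kappa(x,z)=b\,(bx+bz+2w). \tag{10}$$

Define a positive operator $L$ and a function $g$ by

$$Lf(x)=\alpha G(x)\int_0^\infty\kappa(x,z)f(z)\,dz,\qquad g(x)=(2+bx)G(x).$$

Substituting $s=bz$, we find

$$Lg(x)=wG(x)\int_0^\infty(bx+s+2w)(2+s)e^{-s}ds=wG(x)(3bx+6w+4).$$

Equivalently,

$$Lg=3w\,g+2w(3w-1)\,G. \tag{11}$$

So $Lg\le3wg$ when $w\le1/3$, and $Lg\ge3wg$ when $w\ge1/3$. Both sides of the transition in (1) come from this identity.

## 5. Lower Bounds for the Optimal Weight

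### 5.1. AN INTERPOLATION INEQUALITY

We generate the size of each bonus in two stages, independently for different bonuses. First draw a pair $(\eta_0,\eta_1)$ with $0\le\eta_0\le\eta_1\le\eta_0+1$. Then toss a fair coin $\sigma\in\{0,1\}$ and take $\eta=\eta_\sigma$. The law of the pair is arbitrary, provided that $\eta$ has tail $G$. We write $E'$ and $\operatorname{Var}'$ for the mean and variance over the coins alone.

For $y>0$ and a given pair, let $\widetilde P$ be the law of the coin with weights proportional to $e^{y\eta_\sigma}$. Put

$$G_k(x_1,\dots,x_k)=E\prod_{m=1}^k\widetilde P(\eta>x_m),\qquad \phi(a)=a(1-\ln a),\quad\phi(0)=0.$$

For a sequence of nonnegative functions $f_k$ on $[0,\infty)^k$, write

$$\mathcal I[f_k]=\sum_{k\ge1}\frac{y^{k-1}}k\int e^{-y(x_1+\dots+x_k)}f_k(x)\,dx .$$

**LEMMA 3.** *Let $M$ belong to the standard column, and suppose that $Ee^{yM}<\infty$. Then for every $n$,*

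$$c_n(\alpha)\ge\alpha\,\mathcal I[\phi(G_k)]-\frac1yE\ln E'e^{yM}. \tag{12}$$

*Proof.* Fix $K>0$. For $s\in[0,1]$, take a Poisson number of scaled rows with mean $s\alpha n$, and give each column bonuses at rate $(1-s)\alpha$ on $[0,K]$. Let $Z$ be the minimum of $H(t)=-\sum_iX_i(t_i)$ over feasible $t$, and set

$$\Phi(s)=-\frac1yE\ln E'e^{-yZ}.$$

Then $\Phi(1)=nc_n(\alpha)$ and $\Phi(0)\ge-\frac nyE\ln E'e^{yM}$.

Let $\langle\cdot\rangle$ denote the average over the coins with weights proportional to $e^{-yZ}$. Expanding the logarithm gives, for any $\Delta\ge0$,

$$-\frac1y\ln\langle e^{-y\Delta}\rangle=\frac1y\sum_{k\ge1}\frac{\langle1-e^{-y\Delta}\rangle^k}k=\mathcal I\Big[\prod_{m=1}^k\langle\mathbf 1[\Delta>x_m]\rangle\Big]. \tag{13}$$

The same identity holds for any probability average.

Take $k$ independent samples of the coins from $\langle\cdot\rangle$, and let $T_i^m$ be the function $T_i$ of the $m$th sample. Put

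$$A=\frac1n\sum_i\max_mT_i^m(x_m),\qquad A^K=\frac1n\sum_i\min\{K,\max_mT_i^m(x_m)\}.$$

By Lemma 1(a) and (13), a new row changes $-\frac1y\ln E'e^{-yZ}$ on average by $\mathcal I[\langle e^{-A}\rangle]$.

By Lemma 1(b), a new bonus at position $v$ in column $i$ changes the same quantity by

$$-\frac1y\ln\widetilde E\langle e^{-y\min(\eta,\xi)}\rangle+\frac1y\ln\widetilde Ee^{-y\eta}.$$

Apply (13) to both terms and average over the new pair. The result is

$$-\mathcal I\big[G_k\,\langle\mathbf 1[v\le\max_mT_i^m(x_m)]\rangle\big].$$

Now sum over $i$, integrate over $v\in[0,K]$, and use (2). We obtain

$$\Phi'(s)=\alpha n\,\mathcal I\big[E\langle e^{-A}+G_kA^K\rangle\big]\ge\alpha n\,\mathcal I\big[\phi(G_k)\,E\langle\mathbf 1[A=A^K]\rangle\big],$$

because $e^{-A}+aA\ge\phi(a)$ for $a\in[0,1]$.

It remains to let $K\to\infty$, with $n$, $s$ and the $x_m$ fixed. Realize the bonuses as restrictions of processes on the half-line, and let $\bar M_i$ and $\bar\tau_i$ belong to those processes. Let $Z_0$ be the optimum without bonuses, and put $R=Z_0+\sum_i\bar M_i$.

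Since $-\sum_i\bar M_i\le Z\le Z_0$, we have $T_i(x)\le\bar\tau_i(R+x)<\infty$ for every $K$. The density of $\langle\cdot\rangle$ with respect to fair coins is at most $e^{yR}$, and $E'e^{yR}<\infty$ almost surely. Hence $E\langle\mathbf 1[A=A^K]\rangle\to1$. Integration over $s$ and Fatou's lemma give (12). □

**THEOREM 2.** *For every $n$ and every $\alpha>0$, $c_n(\alpha)\ge W(\alpha)$.*

*Proof.* Take $\eta_0=\eta_1$, keep only the term $k=1$ in (12), and let $y\to0$. By (10), the bound becomes

$$\alpha\int_0^\infty\phi(G)\,dx-EM=\frac{w(2+w)}b-\frac wb=w. \tag{14}$$

□

### 5.2. STRICT INEQUALITY ABOVE THE THRESHOLD

**THEOREM 3.** *If $\alpha>\alpha_0$, then $c(\alpha)>W(\alpha)$.*

*Proof.* Here $w>1/3$, so (11) gives

$$\alpha\iint\kappa(x,z)g(x)g(z)\,dx\,dz=\int\frac{g\,Lg}{G}>\int\frac{g^2}G .$$

Cutting off $g$ and normalizing, we obtain a continuous probability density $f$, with compact support in $(0,\infty)$, such that

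$$\alpha\iint\kappa(x,z)f(x)f(z)\,dx\,dz>\int\frac{f^2}G. \tag{15}$$

Let $0<\ell\le1$. With probability $\varepsilon$, let the pair of a bonus be $(z,z+\ell)$, where $z$ has density $f$, and call the bonus *split*. Otherwise let $\eta_0=\eta_1$, with the law that makes $\eta$ have tail $G$. This is possible for small $\varepsilon$, because the density $bG$ is bounded below on compact sets. We shall choose first $\ell$, then $\varepsilon$, and then $y$.

Put

$$q(x,x')=\int f(z)\,\mathbf 1\big[x,x'\in[z,z+\ell)\big]\,dz,\qquad Q=\frac\varepsilon4\,q,\qquad G^\vee(x,x')=G(\max(x,x')).$$

*Step 1: expansion in $y$.* For a split bonus, $\widetilde P(\sigma=1)=\frac12+\frac{y\ell}4+O(y^2)$. Also $\ell q(x,x)=\int q(x,x')\,dx'$. Therefore

$$G_1(x)=G(x)+y\int Q(x,x')\,dx'+O(y^2)$$

uniformly, and $G_1=G$ outside a fixed compact set. Similarly, $G_2\to G^\vee-Q$ as $y\to0$.

Put $V=E\operatorname{Var}'M$. Applying $\ln a\le a-1$ to $a=E'e^{y(M-E'M)}$, and using the exponential tail of $M$, we get

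$$\frac1yE\ln E'e^{yM}\le EM+\frac y2V+O(y^2).$$

Keep the terms $k=1,2$ in (12). We have $\phi'(G)=B$ and $\frac12\iint\phi(G^\vee)=\int x\,\phi(G)\,dx$. Together with (14), this gives

$$c(\alpha)\ge w+\frac y2J+o(y), \tag{16}$$

where

$$J=\alpha\iint\Big[(B(x)+B(x'))\,Q+\phi(G^\vee-Q)-\phi(G^\vee)\Big]dx\,dx'-V .$$

It suffices to make $J$ positive. For fixed $\ell$, Taylor's formula gives

$$J=\Big[\alpha\iint B(\min(x,x'))\,Q-V\Big]-\frac{\alpha\varepsilon^2}{32}\iint\frac{q^2}{G^\vee}+O(\varepsilon^3). \tag{17}$$

*Step 2: expansion in $\varepsilon$.* For a split bonus $a$, let $\nabla_aM$ be the change in $M$ when its coin goes from 0 to 1. By Mecke's formula, (6) and (10),

$$\frac14E\sum_a(\nabla_aM)^2=\frac{\alpha\varepsilon}4\iint f(z)\,E\Big(\int_z^{z+\ell}\mathbf 1[v\le T(x)]\,dx\Big)^2dv\,dz=\alpha\iint B(\min(x,x'))\,Q .$$

Condition on everything except the coins, and expand $M$ in the orthonormal Walsh basis. Let $\widehat M(S)$ be the coefficients, indexed by finite sets $S$ of split bonuses. Parseval's identity gives

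$$\frac14\sum_aE'(\nabla_aM)^2-\operatorname{Var}'M=\sum_{S\ne\emptyset}(|S|-1)\widehat M(S)^2\ge\frac1{16}\sum_{\{a,a'\}}(E'\nabla_a\nabla_{a'}M)^2 .$$

Let $M(z_1,z_2)$ be the maximum for a standard column with two extra bonuses $(v_1,z_1)$ and $(v_2,z_2)$. Put

$$N=M(z_1+\ell,z_2+\ell)-M(z_1+\ell,z_2)-M(z_1,z_2+\ell)+M(z_1,z_2).$$

By Mecke's formula for pairs, the bracket in (17) is at least

$$\frac{\alpha^2\varepsilon^2}{16}\int_{v_1<v_2}\iint f(z_1)f(z_2)\,E(E'N)^2\,dz\,dv .$$

For fixed $v_1,v_2,z_1,z_2$, the variable $N$ is a bounded function of the standard column, whose law does not depend on $\varepsilon$. It can be approximated in $L^2$ by bounded functions of the bonuses in intervals $[0,K]$. Such an interval contains a split bonus with probability at most $\alpha\varepsilon K$. Hence $E(E'N)^2\to EN^2$ as $\varepsilon\to0$. By Fatou's lemma,

$$\liminf_{\varepsilon\to0}\frac{32J}{\alpha\varepsilon^2}\ge2\alpha\int_{v_1<v_2}\iint f(z_1)f(z_2)\,EN^2\,dz\,dv-\iint\frac{q^2}{G^\vee}. \tag{18}$$

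*Step 3: expansion in $\ell$.* As $\ell\to0$, we have $q(x,x')=(\ell-|x-x'|)^+(f(x)+o(1))$ uniformly, and the support of $q$ stays bounded. So

$$\ell^{-3}\iint\frac{q^2}{G^\vee}\to\frac23\int\frac{f^2}G. \tag{19}$$

For $v_1<v_2$, let $M_0,M_1,M_2$ be the suprema of $X$ on $[0,v_1)$, $[v_1,v_2)$ and $[v_2,\infty)$. Then

$$M(z_1,z_2)=\max\{M_0,\ M_1+z_1,\ M_2+z_1+z_2\}.$$

Put $\rho=M_0-M_2$ and $\zeta=M_1-M_2$. The derivative of this function in $z_2$ is $\mathbf 1[z_2>\zeta]\,\mathbf 1[z_1+z_2>\rho]$ almost everywhere. Its mixed differences therefore define a measure $\mu_{v_1,v_2}$ on $(0,\infty)^2$. This measure is the image of Lebesgue measure on $\{x>\zeta\}$ under $x\mapsto(\rho-x,x)$, restricted to the quadrant.

The variable $N$ is the $\mu_{v_1,v_2}$-measure of $[z_1,z_1+\ell)\times[z_2,z_2+\ell)$. Consequently

$$\ell^{-3}\iint f(z_1)f(z_2)N^2dz=\ell^{-3}\iint_{x,x'>\zeta}q(x,x')\,q(\rho-x,\rho-x')\,dx\,dx'\to\frac23\int f\otimes f\,d\mu_{v_1,v_2}. \tag{20}$$

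For $v_1>v_2$, define $\mu_{v_1,v_2}$ by mixed differences in the same way. By (6) and (9),

$$\iint E\,\mu_{v_1,v_2}\big((0,z_1]\times(0,z_2]\big)\,dv_1dv_2=\int_0^{z_1}\!\!\int_0^\infty E\,D_{v_2,z_2}T(x)\,dv_2\,dx=\int_0^{z_1}\!\!\int_0^{z_2}\kappa .$$

Thus the measure $\iint E\mu_{v_1,v_2}\,dv_1dv_2$ has density $\kappa$. By symmetry, the region $v_1<v_2$ contributes half of its integral against $f\otimes f$.

Divide the right side of (18) by $\ell^3$. By (19), (20) and Fatou's lemma, its lower limit as $\ell\to0$ is at least

$$\frac23\Big(\alpha\iint\kappa(x,z)f(x)f(z)\,dx\,dz-\int\frac{f^2}G\Big),$$

which is positive by (15).

Fix $\ell$ so that the right side of (18) is positive, and then $\varepsilon$ so that $J>0$. For small $y$, (16) gives $c(\alpha)>w$. □

## 6. A Solution of the Random Problem Below the Threshold

### 6.1. ALGORITHM C

In this algorithm each row offers a column a bonus, equal to the estimated cost of covering the row elsewhere. The parameters are $\alpha$, a cutoff $K$ and a number of rounds $r\ge1$.

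**ALGORITHM C.**

**C1.** Join column $i$ to row $j$ by an edge of length $v_i^j=nu_i^j$ whenever $v_i^j\le K$. Steps C2–C4 use only these edges.

**C2.** For every edge, draw an independent $\eta^0_{j\to i}$ with tail $G$.

**C3.** For $s=0,\dots,r-1$, let $\xi^s_{i\to j}$ be the value $\xi(v_i^j)$ for the bonuses $(v_i^{j'},\eta^s_{j'\to i})$, $j'\ne j$. Then put
$$\eta^{s+1}_{j\to i}=\min\Big\{K,\ \min_{i'\ne i}\xi^s_{i'\to j}\Big\}.$$

**C4.** Let $t_i$ be the value $T(0)$ for all the bonuses $(v_i^j,\eta^r_{j\to i})$ of column $i$.

**C5.** For every scaled row not covered by $t$, find its smallest entry and raise the corresponding $t_i$ to that value. Output $t/n$.

The output is always feasible. Denote its weight by $U_C$.

### 6.2. ACCURACY AND COMPLEXITY

**THEOREM 4.** *Let the entries be independent, and either standard exponential or uniform on $[0,1]$. Let $p/n\to\alpha\in(0,\alpha_0)$ and $\varepsilon>0$. There are $K$ and $r$, depending only on $\alpha$ and $\varepsilon$, such that*

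$$\limsup_{n\to\infty}EU_C\le W(\alpha)+\varepsilon .$$

*The expected number of arithmetic operations is $O(np)$.*

*Proof.* We first run C2–C4 with $K=\infty$ on a random tree. The edges from a column to its child rows have lengths forming a Poisson process of rate $\alpha$ on $(0,\infty)$. The edges from a row to its child columns have rate 1. The root may be a column or a row.

*Step 1: the law of the messages.* Suppose that the messages $\eta^s$ sent by rows to their parents have tail $G$. The bonuses that a column receives from its children then form a standard column, whose function $T$ we denote by $T^s$. By (6) and (10), the number of children of a row with $\xi^s\le x$ is Poisson with mean

$$\int_0^\infty P(v\le T^s(x))\,dv=B(x).$$

Hence $\eta^{s+1}$ also has tail $G$, and by induction this holds in every round. At a root column, $Et_i=B(0)=w$.

*Step 2: contraction.* Let $\beta_s(x)$ be the probability that exactly one of the messages $\eta^s,\eta^{s+1}$ from a row to its parent exceeds $x$. Put $\gamma_s(x)=E|T^s(x)-T^{s+1}(x)|$.

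At a column, replace the children's messages $\eta^s$ by $\eta^{s+1}$ one at a time, in order of position. When all positions below a fixed $v$ have been switched, the configuration is still a standard column. As $v\to\infty$, its value $T(x)$ tends in probability to $T^{s+1}(x)$, since the two agree when both configurations have $\tau(x)<v$. Use the triangle inequality, Mecke's formula, the monotonicity of $T(x)$ in the bonuses, and (9). They give

$$\gamma_s(x)\le\alpha E\Big|\int_{\eta^s}^{\eta^{s+1}}\kappa(x,z)\,dz\Big|=\alpha\int_0^\infty\kappa(x,z)\beta_s(z)\,dz .$$

At a row, the event $\eta^{s+1}>x\ge\eta^{s+2}$ requires no child with $v\le T^s(x)$, and some child with $T^s(x)<v\le T^{s+1}(x)$. These two families of children are independent Poisson processes. So the event has probability at most $G(x)\,E(T^{s+1}(x)-T^s(x))^+$. Adding the bound for the opposite event gives

$$\beta_{s+1}\le G\gamma_s\le L\beta_s .$$

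Now $\beta_0\le2G\le g$, and $3w<1$. By (11), $\beta_s\le(3w)^sg$. Therefore

$$\gamma_s(x)\le(3w)^{s+1}(2+bx)\to0\qquad(s\to\infty). \tag{21}$$

*Step 3: few rows remain uncovered.* Let the root be a row $j$, and define $\xi^r$ by the rule in C3. After C4, column $i$ covers $j$ exactly when

$$\xi^r_{i\to j}\le\eta^r_{j\to i}=\min_{i'\ne i}\xi^{r-1}_{i'\to j}. \tag{22}$$

For every $r$, the values $\xi^r_{i\to j}$ form a Poisson process with mean measure $w\delta_0+b\,dx$. Let $\xi_{(1)}\le\xi_{(2)}$ be the two smallest. If $\xi_{(1)}=0$, the row is covered. Otherwise $\xi_{(1)}<\xi_{(2)}$ almost surely.

Given $\delta>0$, we can therefore choose a finite set $Y$, independent of $r$, with the following property. With probability at least $1-\delta$, either $\xi_{(1)}=0$ or some $x\in Y$ lies in $[\xi_{(1)},\xi_{(2)})$. For such an $x$, (22) holds for the minimizing column unless the sets $\{i:\xi^r_{i\to j}\le x\}$ and $\{i:\xi^{r-1}_{i\to j}\le x\}$ differ. For fixed $x$, their symmetric difference has mean size $\gamma_{r-1}(x)$.

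So the probability $\pi_r$ that the root is uncovered is at most $\delta+\sum_{x\in Y}\gamma_{r-1}(x)$. By (21), $\pi_r\to0$.

*Step 4: the cutoff.* Fix a round $s$. For a child row, let $\bar\eta$ be $\eta^0$ if $s=0$, and the length of its shortest child edge if $s\ge1$. Since $\xi(v)\le v$, the row's message is at most $\bar\eta$ for every $K\le\infty$.

Because $\alpha<1$, bonuses of size $\bar\eta$ have an admissible intensity. Let $\bar\tau_i$ be the corresponding function $\tau$ of column $i$. Two facts now hold uniformly in $K$.

- The values $\xi(v)$ and $T(0)$ at column $i$ depend only on the finitely many bonuses in $[0,\bar\tau_i(v)]$, and $T(0)\le\bar\tau_i(0)$.
- A child of a row can have $\xi^s\le x$ only if its edge has length at most $\bar\tau_i(x)$. There are finitely many such children, since $E\bar\tau_i(x)<\infty$.

By induction on $s$, each message towards the root almost surely equals its value for $K=\infty$ once $K$ is large. The same then holds for $t_i$ at a root column, and for both sides of (22) at each child of a root row. Hence, as $K\to\infty$, we have $Et_i\to w$, and the upper limit of the probability that a root row is uncovered is at most $\pi_r$.

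*Step 5: the finite matrix.* Fix $K$ and $r$. For either entry law, a scaled entry has density $(1+o(1))/n$ uniformly on $[0,K]$. Explore the graph of C1 to a fixed depth from a given column or row. The binomial numbers of children converge to Poisson variables, and a cycle is met with probability $o(1)$. So the neighbourhood, with its edge lengths, converges in total variation to that of the tree with cutoff $K$.

Before C5 we have $t_i\le K$. A scaled row minimum has second moment at most 2. By the Cauchy–Schwarz inequality,

$$EU_C\le Et_1+\frac pn\sqrt{2P(\text{row 1 is uncovered after C4})},$$

where $t_1$ is taken before C5. Let $n\to\infty$ and then $K\to\infty$. The resulting upper limit is at most $w+\alpha\sqrt{2\pi_r}$, which is less than $w+\varepsilon$ for large $r$.

Finally, C1 and C5 take $O(np)$ operations. Each other step or round takes a number of operations at most proportional to $n+p$ plus the sum of the squared degrees. For fixed $K$, this has mean $O(n)$. □

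**COROLLARY 1.** *For independent standard exponential entries and $p/n\to\alpha\in(0,\infty)$, the optimal weight $U^*$ converges in probability to $c(\alpha)$, and* (1) *holds.*

*Proof.* Theorems 1, 2 and 4 give the convergence, and the equality $c=W$ on $(0,\alpha_0)$. Equality at $\alpha_0$ follows by continuity. Theorem 3 gives the strict inequality. By (3), $e^c$ is 1-Lipschitz, so for $\alpha>\alpha_0$ we have $e^{c(\alpha)}\le e^{1/3}+\alpha-\alpha_0=\alpha+2\alpha_0$. □

**COROLLARY 2.** *Take $p\sim\alpha n$ independent uniform points in $[0,1]^n$. The largest volume of a box $\prod_i[0,a_i)\subset[0,1]^n$ containing none of them converges in probability to $e^{-c(\alpha)}$. This limit equals $W(\alpha)/\alpha$ if and only if $\alpha\le\alpha_0$.*

*Proof.* Write the coordinates as $e^{-u_i^j}$, and put $a_i=e^{-t_i}$. The box is empty exactly when $t$ is feasible. □

**REMARK 1.** The greedy stage of the heuristic in [14] is built on row minima, called critical elements there. For exponential entries and $\alpha\le\alpha_0$, solutions made only of critical elements cannot attain $W(\alpha)$ in expectation.

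Indeed, given that row $j$ has minimum $x/n$, the critical element of another given row covers it with probability $\frac1ne^{-x}\big(1+\frac{n-1}{n+1}\big)\le2e^{-x}/n$. If no other critical element covers it, its own must be chosen. The expected weight is therefore asymptotically at least

$$\alpha\int_0^\infty xe^{-x}(1-2\alpha e^{-x})\,dx=\alpha-\frac{\alpha^2}2 .$$

This exceeds $w$, because $1-e^{-w}\ge5w/6>we^w/2$ for $0<w\le1/3$.

## 7. Uniform Entries and the Subproblem

The experiments in [14] use entries from a bounded interval. In that case one column can cover all rows at bounded cost, which produces a second transition. Put $\alpha_1=\min\{\alpha:c(\alpha)\ge1\}$. By (1), the continuity of $c$ and the equality $W(e)=1$,

$$1.78<e-2\alpha_0\le\alpha_1<e .$$

**THEOREM 5.** *Let the entries be independent and uniform on $[0,1]$, and let $p/n\to\alpha\in(0,\infty)$. Then $U^*\to\min\{1,c(\alpha)\}$ in probability. The ratio of the best one-column weight to $U^*$ tends to 1 in probability if and only if $\alpha\ge\alpha_1$.*

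*Proof.* By (3) and Theorem 2, for almost every $a>0$,

$$c'(a)\le e^{-W(a)}=\frac{W(a)}a\le\frac{c(a)}a .$$

So $c(a)/a$ is nonincreasing, and

$$c(\theta\alpha)\ge\theta c(\alpha),\qquad0\le\theta\le1. \tag{23}$$

Write $u_i^j=1-e^{-\hat u_i^j}$, where the $\hat u_i^j$ are standard exponential. Then $U^*$ is the minimum of $\sum_i(1-e^{-t_i})$ over the vectors $t$ feasible for $(\hat u_i^j)$. It is at most 1, and at most the optimum for $(\hat u_i^j)$. This gives the upper bound.

Fix $\delta\in(0,1)$ and put $k=\lceil1/(1-e^{-\delta})\rceil$. A *pattern* is a set $I$ of at most $k$ columns, together with a row $j_i$ for each $i\in I$. There are at most $(np+1)^k$ patterns. For a pattern, put

$$\theta=\exp\Big(-\sum_{i\in I}\hat u_i^{j_i}\Big),\qquad R=\{j:\hat u_i^j>\hat u_i^{j_i}\text{ for all }i\in I\}.$$

Given the entries of the rows $j_i$, each other row belongs to $R$ independently with probability $\theta$. So $|R|/n\ge\theta\alpha-\delta$ outside an event of exponentially small probability.

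Given the columns in $I$, the submatrix with rows in $R$ and columns outside $I$ has independent exponential entries. Apply (4) and take a union bound. With probability tending to 1, this submatrix has optimum at least $c(\theta\alpha)-2\delta$ for every pattern.

Take an optimal $t$. Each nonzero $t_i$ is an entry of column $i$ of $(\hat u_i^j)$. Since $U^*\le1$, the set $I=\{i:t_i>\delta\}$ has at most $k$ elements, and so it defines a pattern. The columns outside $I$ must cover $R$. We have $\sum_{i\in I}(1-e^{-t_i})\ge1-\theta$, and $1-e^{-t_i}\ge(1-\delta)t_i$ for $i\notin I$. By (23),

$$U^*\ge1-\theta+(1-\delta)\big(\theta c(\alpha)-2\delta\big)\ge(1-\delta)\min\{1,c(\alpha)\}-2\delta .$$

As $\delta$ is arbitrary, the first assertion follows.

The best one-column weight is $\min_i\max_ju_i^j$. It tends to 1 in probability, since it is below $1-\delta$ with probability at most $n(1-\delta)^p$. This gives the second assertion. □

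The Subproblem of the Cutting Angle Method [14] asks for the minimum $h^*$, over the unit simplex, of $h(x)=\max_k\min_{i:\,l_i^k>0}l_i^kx_i$.

**COROLLARY 3.** *Let the first $n$ rows of $(l_i^k)$ form the identity matrix. Let the reciprocals of the entries in the remaining $p\sim\alpha n$ rows be independent and uniform on $[0,1]$. Then $n-1/h^*\to\min\{1,c(\alpha)\}$ in probability. For $\alpha\le\alpha_0$ this limit is $W(\alpha)$.*

*Proof.* By homogeneity, $1/h^*=\max\{\sum x_i:x\ge0,\ h(x)\le1\}$. Put $t_i=1-x_i$ and $u_i^j=1-1/l_i^{n+j}$. The constraints say that $t\in[0,1]^n$ is feasible for $(u_i^j)$. Hence $1/h^*=n-U^*$, and Theorem 5 applies. □

## 8. Conclusion

For exponential matrices with $p/n\to\alpha$, the limiting optimal weight of the DSMW Problem is $W(\alpha)$ exactly on the range $\alpha\le e^{1/3}/3$. One operator, obtained from the Pollaczek–Khinchine formula, accounts for both sides of this threshold. Below it, the operator contracts and message passing finds nearly optimal solutions. Above it, the same operator supplies a perturbation that raises the lower bound.

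The value of $c(\alpha)$ for $\alpha>\alpha_0$ remains open, and so does the exact value of $\alpha_1$. It is also open whether a polynomial algorithm can attain $c(\alpha)$ in that range.
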